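# Replication as Exploration: Greedy Bandit Mechanisms with Bayesian Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a bandit platform can gain by letting Bayesian agents replicate their arms, in the model of Shin, Esmaeili and Hajiaghayi (2023). We show that selfish replication can replace exploration. The greedy algorithm has linear regret under truthful registration, but a single agent with $l$ arms brings its Bayesian regret down to $\sqrt{lT}+l$ by best-responding. For generic finitely supported priors we determine the best response and its regret to first order. On generic two-point priors, this regret is strictly below that of every replication-proof algorithm with logarithmic regret across priors, and the guaranteed factor tends to four for small gaps. With $n$ competing agents holding at most $L$ arms each, greedy with a registration quota and one random restart has the optimal Bayesian regret $O(\sqrt{nLT})$ in *every* equilibrium. If agents can tell their own arms apart, the tight rate becomes $T^{2/3}$.

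## 1 Introduction

A content platform that runs a multi-armed bandit algorithm receives its arms from agents, who are paid when their arms are pulled. An agent may upload the same content many times. Shin, Lee and Ok (2022) showed that this ruins UCB, and designed a *replication-proof* algorithm, under which registering no duplicates is a dominant strategy.

Shin, Esmaeili and Hajiaghayi (2023), henceforth SEH, consider *Bayesian* agents, who know only the prior of their arms. For one agent, they tie replication-proofness to *truthfulness under random permutation* (TRP): blind replication must not reduce regret. They show that UCB violates TRP, and construct a replication-proof algorithm with regret $O(nL^3\sqrt{T\ln T}/\Delta^3)$ for discrete priors with a known gap $\Delta$.

A violation of TRP, however, is a case in which manipulation *helps the principal*. In the counterexample of SEH, the gain is less than one unit of reward. We ask how large it can be, and whether it survives competition between agents.

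**Outline of the paper.** Section 2 gives the model, and Section 3 describes greedy on replicated arms. Sections 4 and 5 treat one agent and many agents. Related works and the proofs are in the appendices.

### 1.1 Contributions and techniques

We study Greedy, which tries each registered copy once and then always pulls the copy with the highest empirical mean.

**Example.** An agent has two Bernoulli arms whose means are independent and uniform on $\{1/3,2/3\}$. Suppose the means differ. Under truthful registration, with probability $1/9$ the better arm first returns $0$ and the worse arm returns $1$. The better arm is then never pulled again, so regret is linear.

Now register $m$ copies of each arm. A copy of the better arm keeps its empirical mean at least $1/2$ forever with probability $1/2$. A copy of the worse arm drops below $1/2$ after three pulls on average. The regret is therefore at most $m+2^{-m}T$, which is logarithmic for $m=\lceil\log_2T\rceil$.

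This suggests the following question.

> *Can a principal leave exploration entirely to agents who replicate their arms blindly, for their own profit?*

The answer is yes, at the minimax rate. For one agent, this follows from a pathwise inequality which charges each copy at most one unit of reward (Theorem 4). The agent's knowledge of the prior also enters through the number of copies, and can take the regret below the Lai–Robbins bound (Theorem 5 and Corollary 6).

Our main result, Theorem 7, concerns many agents. Copies now also win near-ties against rivals, which can be worth $\Theta(T)$ to an agent and nothing to the principal. An agent might therefore spend its quota on one arm and starve the others. We show that, with a uniformly random restart, an even split of the quota minimizes the expected pulls of *every rival arm simultaneously*. This turns the principal's regret into profitable deviations. Theorem 8 shows that the agents' blindness is necessary for the optimal rate.

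## 2 Model

There are $n$ agents and $T\ge2$ rounds. Agent $i$ owns $l_i\le L$ original arms. Their reward distributions are supported on $[0,1]$ and are drawn from a prior.

**Bayesian agents.** Agents know the prior but not its realization. We call the prior *symmetric* if:

- different agents' arms are independent;
- each agent's arms are i.i.d.;
- any two arms of one agent are comparable in first-order stochastic dominance, as Bernoulli arms are.

This is the multi-agent setting of SEH without their discreteness assumption. A prior has *gap* $\Delta$ if any two distinct realized means differ by at least $\Delta$.

**Agent's strategy and payoff.** The principal announces a quota $N\ge L$. Agent $i$ registers $r_{i,a}\ge1$ copies of each arm $a$, with $|r_i|=\sum_a r_{i,a}\le N$. Copies of an arm give independent rewards from its distribution. The agent receives a fixed share of the reward of its copies. We normalize the share to one and write $u_i(r)$ for the ex-ante expected payoff.

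**Mechanism procedure.** Give each copy $j$ an infinite tape of rewards. Let $\bar X_j(s)$ be the mean of its first $s$ entries, with $\bar X_j(0)=+\infty$. Greedy draws independent uniform labels $\xi_j\in[0,1]$. In each round it pulls the copy with the highest current empirical mean, breaking ties toward the larger label. It does not use ownership.

*Restarted Greedy* draws $H$ uniformly from $\{0,\dots,T\}$, runs Greedy for $H$ rounds, and runs it afresh for the other $T-H$ rounds. We call each run an *episode*.

**Definition (Equilibrium).** An equilibrium is a distribution over profiles $r$, independent of the realized arms, such that no agent gains by replacing $r_i$ with a possibly randomized function of $r_i$.

These are the correlated equilibria. They include all mixed Nash equilibria, and they exist because the game is finite.

**Definition (Regret).** Let $\mu^*$ be the largest mean of an original arm. The *ex-post regret* is $T\mu^*$ minus the expected total reward given the arms. Its expectation is the *Bayesian regret*, $\mathrm{BReg}$.

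## 3 Greedy on Replicated Arms

Fix the realized arms. For a copy $j$, define

$$Z_j=\inf_{s\ge1}\bar X_j(s),\qquad \tau_j(x)=\inf\{s\ge1:\bar X_j(s)<x\}.$$

If some copy $h$ has $Z_h\ge x$, then each copy $j$ is pulled at most $\tau_j(x)$ times in the episode.

The *key* of the $s$-th pull of $j$ is $\kappa_j(s)=(\min_{0\le u<s}\bar X_j(u),\ \xi_j)$. Keys are ordered lexicographically.

**Lemma 1.** *If Greedy runs forever, the $s$-th pull of $j$ occurs in round*

$$t_j(s)=s+\sum_{h\ne j}\#\{u\ge1:\kappa_h(u)>\kappa_j(s)\},$$

*where $\infty$ means never. Thus adding other copies, or raising their rewards, can only delay it.*

**Lemma 2.** *Let copy $j$ have mean $\mu$.*

*(a) For $0\le x<\mu$, we have $\Pr(Z_j\le x)\le\frac{1-\mu}{1-x}\le1-(\mu-x)$.*

*(b) For $x>\mu$, we have $\mathbb E\,\tau_j(x)\le\frac{x}{x-\mu}$.*

**Lemma 3.** *Let $B$ be a set of copies containing $k$ copies of an arm with mean $\mu$, and let $Z$ be the largest $Z_j$ among these $k$. Let $n_B$ and $R_B$ be the number of pulls and the reward of $B$ in an episode of length $H$. On every sample path,*

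$$R_B\ge Z\,(n_B-|B|).\tag{3.1}$$

*Moreover,*

$$\mathbb ER_B\ge(\mu-\varepsilon)\,\mathbb En_B-C|B|-\delta H\tag{3.2}$$

*holds with $(\varepsilon,C,\delta)=(\frac1{k+1},1,0)$. Under a gap $\Delta$, it also holds with $(\varepsilon,C,\delta)=(0,2,e^{-k\Delta/2})$.*

The cost per copy is a constant, however small the gaps are. This is why Greedy can afford $\sqrt T$ copies.

## 4 Warm-up: Single-agent Setting

Consider one agent with $l$ arms, facing Greedy without a restart. We set $N=lT$ only to ensure that a best response exists. A best response minimizes Bayesian regret.

**Theorem 4.** *With $m=\lceil\sqrt{T/l}\,\rceil$ copies of each arm, Greedy has ex-post regret at most $lm$ on every instance. Hence, for every prior, every best response has*

$$\mathrm{BReg}\le\sqrt{lT}+l.$$

*Under a gap $\Delta$, it also has $\mathrm{BReg}\le2l\lceil2\ln T/\Delta\rceil+1$.*

So the failure of TRP can take regret from linear to minimax optimal.

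We next find what the agent actually does. Let the $l\ge2$ arms be Bernoulli, with i.i.d. means $\mu_1,\dots,\mu_l$ from a fixed prior with finite support $V\subset(0,1)$, where $|V|\ge2$. Call the prior *generic* if the points of $V$ are irrational, so that no empirical mean equals one of them. With subscripts denoting the mean of a tape, put

$$\theta=\min_{v,w\in V,\ v>w}\ \ln\frac1{\Pr_v(\tau(w)<\infty)},\qquad \bar c=\mathbb E\big[(\mu^*-\mu_1)\,\mathbb E_{\mu_1}\tau(\mu^*)\ ;\ \mu_1<\mu^*\big].$$

Both constants are positive and finite.

**Theorem 5.** *For a generic prior, as $T\to\infty$, every best response registers $(1+o(1))\ln T/\theta$ copies of each arm and has*

$$\mathrm{BReg}=(1+o(1))\,\frac{l\,\bar c}{\theta}\,\ln T.$$

Write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Corollary 6.** *Let $\mathfrak A$ be a replication-proof algorithm that, like Greedy in equilibrium, has Bayesian regret $O(\ln T)$ for every finitely supported Bernoulli prior. For every generic prior on two points $w<v$,*

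$$\limsup_{T\to\infty}\frac{\mathrm{BReg}(\text{Greedy, best response})}{\mathrm{BReg}(\mathfrak A,\text{ truthful})}\le\rho(w,v):=\frac{\mathrm{kl}(w,v)\,\mathbb E_w\tau(v)}{\theta}<1.$$

*Moreover, $\rho(w,v)\to1/4$ as $v\downarrow w$.*

**Discussion.** Greedy knows nothing about the prior, but the agent tunes it by choosing the number of copies. Truthful registration carries no such information. We do not claim that Greedy wins on all priors.

## 5 Multi-agent Equilibria of Greedy

With rivals a quota is needed, since each copy earns its owner an initial pull. The principal cannot see which copies are duplicates, so it cannot control how the quota is spent.

**Theorem 7.** *For every symmetric prior and every quota $N\ge L$, every equilibrium of Restarted Greedy satisfies*

$$\mathrm{BReg}\le4nN+\frac{2LT}{N}.$$

*In particular, if $T\ge2nL$, the quota $N=\lceil\sqrt{LT/(2n)}\,\rceil$ gives $\mathrm{BReg}\le4\sqrt{2nLT}+4n$. Under a gap $\Delta$, the quota $N=L\lceil2\ln T/\Delta\rceil$ gives $\mathrm{BReg}\le8nN+n=O(nL\ln T/\Delta)$.*

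*Proof sketch.* Let agent $i$ deviate to an even split of the full quota. By Lemma 1, its copies delay each rival pull by a sum of independent terms. The random restart makes the probability of that pull convex in the delay, so the deviation reduces every rival arm's expected pulls. By Lemma 3, the agent also earns nearly its best mean on each pull. The deviation therefore loses little, and it recovers almost all of the principal's regret when $i$ owns the best arm. Summing over agents gives the bound.

The rate $\sqrt{nLT}$ is optimal among all mechanisms. Let $K=nL$ with $2\le K\le T$. Auer et al. (2002) show that any algorithm has regret $\Omega(\sqrt{KT})$ when one uniformly random Bernoulli arm has a suitable mean $1/2+\Theta(\sqrt{K/T})$ and the rest have mean $1/2$. The symmetric prior that raises each arm independently with probability $1/K$ produces this instance with probability at least $1/e$.

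**Discussion.** Theorem 7 needs no gap, and with a known gap it replaces the $\sqrt{T\ln T}/\Delta^3$ of SEH by $\ln T/\Delta$. The guarantees differ in kind. Theirs is ex-post regret under dominant strategies, and ours is Bayesian regret in all equilibria. A principal willing to explore could also reach $\sqrt{nLT}$ with quota $L$ and a minimax algorithm, provided no arm is withheld. Our principal only exploits after the initial pulls, and our upper bounds hold with the same proofs if agents may withhold some of their arms.

SEH leave open the asymmetric setting, in which an agent's arms have different priors. For Greedy, it changes the exponent.

**Theorem 8.** *Both statements hold with or without the restart.*

*(a) For any joint prior and $N=Lk^2$ with an integer $k\ge2$, every equilibrium has*

$$\mathrm{BReg}\le\frac{3T}{k-1}+6nLk^2.$$

*For $T\ge nL$ and $k=1+\lceil(T/(nL))^{1/3}\rceil$, this is $O((nL)^{1/3}T^{2/3})$.*

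*(b) There is $c>0$ such that, for all large $T$ and every quota $N\ge2$, some instance has $\mathrm{BReg}\ge cT^{2/3}$ in every equilibrium. The instance has $n,L\le2$ and independent, stochastically ordered arms.*

In the main case of (b), an agent knows which of its arms can tie with a rival's. It spends the quota on that arm and neglects another that is often slightly better.

## 6 Conclusion

Blind, selfish replication makes Greedy minimax optimal, even under competition, and it can outperform replication-proof algorithms. Informed replication gives the slower rate $T^{2/3}$. We have not determined whether Theorem 7 needs the restart. Without it, Theorem 8(a) still applies.

## A Related Works

Banihashem et al. (2023) study the failures of greedy behavior, and Zhou et al. (2026) study regularized greedy over finite horizons. Closest to our analysis are Bayati et al. (2020), who show that many arms give Greedy free exploration. The idea of tracking an arm whose empirical mean never falls below a level is theirs. Their near-optimal rate is for Bernoulli arms with many means close to $1$. Jedor et al. (2021) give a worst-case bound for subgaussian rewards, which yields $\tilde O(l^{1/4}T^{3/4})$ when applied to replicated arms. Inequality (3.1) improves this to $\sqrt{lT}+l$ for rewards in $[0,1]$. Cassel et al. (2024) obtain optimism by splitting an arm's samples evenly into batches and using the most favorable batch. None of these works has strategic registration.

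We take averaging over permutations and the idea of a restarting round from SEH. Their restart is deterministic and decouples two phases, whereas ours is random and creates convexity. Ordering pulls by running minima is standard for index policies (Weber, 1992). Summing unilateral deviations is standard in price-of-anarchy proofs (Roughgarden, 2015). Corollary 6 is in the spirit of the revelation gap of Feng and Hartline (2018). The same factor of four separates known from unknown gaps for two Gaussian arms (Garivier et al., 2016).

## B Proofs of Lemmas 1–3 and Theorem 4

**Proof of Lemma 1.** Write $(j,s)$ for the $s$-th pull of $j$. Suppose it occurs, and $\kappa_h(u)>\kappa_j(s)$ for some $h\ne j$. At or before that round, $j$ was chosen while its pair (empirical mean, label) equaled $\kappa_j(s)$. If $h$ had fewer than $u$ pulls then, its pair would have been at least $\kappa_h(u)$, a contradiction. So $(h,u)$ precedes $(j,s)$. Symmetrically, a pull of another copy with a smaller key can occur only after $(j,s)$. This proves the formula when $(j,s)$ occurs. If it never occurs, infinitely many pulls of other copies occur, all with larger keys, and the sum is infinite. ∎

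**Proof of Lemma 2.** The sequence $1-\bar X_j(s)$ is a nonnegative reverse martingale with mean $1-\mu$. Doob's maximal inequality gives (a). For (b), let $\sigma=\min(\tau_j(x),t)$. The first $\sigma$ rewards sum to at least $x(\sigma-1)$, so Wald's identity gives $\mu\,\mathbb E\sigma\ge x(\mathbb E\sigma-1)$. Rearrange and let $t\to\infty$. ∎

**Proof of Lemma 3.** Let $n_j$ be the number of pulls of $j$. If $n_j\ge2$, then $j$ had the highest empirical mean just before its last pull, so $\bar X_j(n_j-1)\ge Z$. Its reward is thus at least $Z(n_j-1)$, which is also true for $n_j\le1$. Summing over $B$ gives (3.1).

Condition on the labels and the tapes outside $B$. By Lemma 1, $n_B=H-\sum_{j\notin B}n_j$ is nondecreasing in the rewards of $B$. So is $Z$. Harris's inequality says that bounded nondecreasing functions of independent variables are nonnegatively correlated. Hence $\mathbb E[Zn_B]\ge\mathbb EZ\,\mathbb En_B$. By Lemma 2(a),

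$$\mu-\mathbb EZ\le\int_0^\mu(1-(\mu-x))^k\,dx\le\frac1{k+1}.$$

Since $Z\le1$, this gives the first form of (3.2).

For the second form, there is nothing to prove unless some copy in $B$ has mean below $\mu$. Put $x=\mu-\Delta/2>0$. The event $Z\le x$ has probability at most $e^{-k\Delta/2}$. Outside it, a copy with mean $\mu_j<\mu$ is pulled at most $\tau_j(x)$ times, and Lemma 2(b) gives $(\mu-\mu_j)\mathbb E\tau_j(x)\le2$. Therefore

$$\mu\,\mathbb En_B-\mathbb ER_B=\mathbb E\sum_{j\in B}(\mu-\mu_j)n_j\le2|B|+He^{-k\Delta/2}.\qquad∎$$

**Proof of Theorem 4.** The first claim is trivial if $T\le lm$. Otherwise $m\ge2$. Let $B$ contain all copies, and define $Z$ from a best arm. Lemma 2(a) gives

$$\mu^*-\mathbb EZ\le\int_0^{\mu^*}\Big(\frac{1-\mu^*}{1-x}\Big)^m dx\le\frac{1-\mu^*}{m-1}.$$

By (3.1) and $T\le lm^2$, the regret is at most

$$\mu^*lm+(1-\mu^*)\frac{T-lm}{m-1}\le lm.$$

Under a gap, register $k=\lceil2\ln T/\Delta\rceil$ copies per arm and apply (3.2). If $k>T$, the stated bound is trivial. A best response does at least as well as either strategy. ∎

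## C Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** Let $w<v$ be in $V$. On a tape of mean $w$, the time $\tau(v)$ is finite and no empirical mean equals $v$. Hence $\tau(\cdot)$ is almost surely constant in a neighborhood of $v$.

*Upper bound.* Fix $\eta>0$ and register $m=\lceil(1+2\eta)\ln T/\theta\rceil$ copies per arm. Fix a realization with best mean $v$ and a copy $j$ with mean $w<v$. Define $Z$ from a best arm.

On a tape of mean $v$, the empirical means converge to $v$. So if their infimum is at most $w$, it is attained, is rational, and is below $w$. Thus $\Pr_v(\tau(x)<\infty)\to\Pr_v(\tau(w)<\infty)$ as $x\downarrow w$. Choose $x\in(w,v)$ with $\Pr_v(\tau(x)<\infty)\le e^{-\theta/(1+\eta)}$. Then

$$\mathbb En_j\le T\Pr(Z<x)+\mathbb E\,\tau_j(\max(Z,x)).$$

The first term tends to zero. By Lemma 2(a), $Z\to v$ in probability, so the second tends to $\mathbb E_w\tau(v)$ by domination by $\tau_j(x)$. Since $\eta$ is arbitrary, every best response has

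$$\mathrm{BReg}\le(1+o(1))\,l\bar c\ln T/\theta.\tag{C.1}$$

*Each copy costs $\bar c$.* Let a best response $r$ have $M$ copies in total. Each of the first $\min(M,T)$ rounds costs $\mathbb E[\mu^*-\mu_1]>0$, so $M=O(\ln T)$.

Fix a realization with best mean $v$, and fix $\eta>0$. By Lemma 2(b) and Markov's inequality, $\sum_j\tau_j(v+\eta)\le T$ with probability $1-o(1)$. On this event every $j$ is pulled at least $\tau_j(v+\eta)$ times, because a copy that has dropped below $v+\eta$ waits until all others have done so. Letting $T\to\infty$ and then $\eta\to0$ gives $\mathbb En_j\ge\mathbb E_w\tau(v)-o(1)$, uniformly over copies of mean $w<v$. Therefore

$$\mathrm{BReg}\ge(1-o(1))M\bar c.\tag{C.2}$$

*Each arm needs $\ln T/\theta$ copies.* Let $(v,w)$ attain $\theta$. Given $\eta>0$, choose $x\in(0,w)$ and $s_0$ with $\Pr_v(\tau(x)\le s_0)\ge e^{-\theta-\eta}$. With constant probability, arm $a$ has mean $v$ and all other arms have mean $w$. Given this, with probability at least $(w-x)e^{-(\theta+\eta)r_a}$, every copy $j$ of $a$ has $\tau_j(x)\le s_0$ and a fixed copy $h$ of another arm has $Z_h>x$. Arm $a$ is then pulled at most $s_0r_a=O(\ln T)$ times. By (C.1),

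$$Te^{-(\theta+\eta)r_a}=O(\ln T).$$

Hence $r_a\ge(1-o(1))\ln T/\theta$ for every $a$. Together with (C.1) and (C.2), this proves both claims. ∎

**Proof of Corollary 6.** Every Bernoulli instance has positive probability under some finitely supported prior, so $\mathfrak A$ has regret $O(\ln T)$ on each instance. By Lai and Robbins (1985), such an algorithm pulls an arm of mean $w$ at least $(1-o(1))\ln T/\mathrm{kl}(w,v)$ times in expectation when the best mean is $v$. Comparing with Theorem 5 gives the ratio $\rho$.

Lemma 2 gives $\mathbb E_w\tau(v)\le v/(v-w)$ and $\theta\ge\ln\frac{1-w}{1-v}$. Now $\rho<1$ follows from the identity

$$(v-w)\ln\frac{1-w}{1-v}=v\,\mathrm{kl}(w,v)+w\,\mathrm{kl}(v,w).$$

For the limit, let $\Delta=v-w$, $\sigma_x^2=x(1-x)$ and $q=\Pr_v(\tau(w)=\infty)$. For the first time $\tau$ at which a random walk $S_s$ is negative, the Sparre Andersen identities (Feller, 1971, XII.7) state that

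$$\Pr(\tau=\infty)=\exp\Big(-\sum_{s\ge1}\frac{\Pr(S_s<0)}s\Big),\qquad\mathbb E\tau=\exp\Big(\sum_{s\ge1}\frac{\Pr(S_s\ge0)}s\Big).$$

Thus $\mathbb E_w\tau(v)/q=\exp\sum_sg_s/s$, where $g_s=\Pr_w(\bar X(s)\ge v)+\Pr_v(\bar X(s)<w)$.

Let $G$ be standard normal, and put $\tilde g_s=\Pr(G>\Delta\sqrt s/\sigma_w)+\Pr(G>\Delta\sqrt s/\sigma_v)$. The Berry–Esseen theorem gives $|g_s-\tilde g_s|=O(s^{-1/2})$, uniformly for $v$ near $w$. For fixed $s$, both quantities tend to $1$ as $v\downarrow w$, since $w$ is irrational. Hence $\sum_s(g_s-\tilde g_s)/s\to0$.

With $\gamma$ denoting Euler's constant, $\mathbb E\ln G^2=-\gamma-\ln2$. So, as $y\to0$,

$$\sum_{s\ge1}\frac{\Pr(G>y\sqrt s)}s=\frac12\,\mathbb E\sum_{s<G^2/y^2}\frac1s=\frac12\ln\frac1{2y^2}+o(1).$$

It follows that $\mathbb E_w\tau(v)/q\sim\sigma_w^2/(2\Delta^2)$. Since $\mathbb E_w\tau(v)\le1/\Delta$, we have $q\to0$ and $\theta=-\ln(1-q)\sim q$. Finally, $\mathrm{kl}(w,v)\sim\Delta^2/(2\sigma_w^2)$, so $\rho\to1/4$. ∎

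## D Proof of Theorem 7

Let $\mathcal F_i$ be generated by the profile $r$, the reward distributions of the rivals of $i$, and the *unordered* multiset of the reward distributions of $i$. Say that $r_i'$ *crowds out rivals* if replacing $r_i$ by $r_i'$ does not increase the expected number of pulls of any rival arm, given $\mathcal F_i$.

**Lemma 9.** *Under a symmetric prior and Restarted Greedy, splitting $N$ copies as evenly as possible crowds out rivals, whatever $r$ is.*

*Proof.* Each episode has length uniform on $\{0,\dots,T\}$. So a rival copy $j$ is pulled $\sum_s\mathbb E\,W(t_j(s))$ times in expectation, where

$$W(t)=\frac{2\,(T+1-t)_+}{T+1}$$

is convex and nonincreasing.

Fix $(j,s)$. Condition on $\mathcal F_i$ and on the rivals' tapes and labels. The assignment of the distributions of $i$ to its arms is uniformly random. Given the assignment, Lemma 1 gives $t_j(s)=t_0+\sum_hY_h$, where $t_0\ge1$ is fixed and the $Y_h$ are independent delays, one for each copy $h$ of $i$. We may cap each $Y_h$ at $T$ without changing $W(t_j(s))$. Each $Y_h$ is the same function of its tape and label, and is nondecreasing in the tape. So the delay laws of any two arms are stochastically ordered.

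Adding a copy does not increase $\mathbb EW$. We claim that moving a copy from arm $a$ to arm $b$ does not increase it either, when $r_{i,a}\ge r_{i,b}+2$.

Pair each assignment with the one that swaps $a$ and $b$. Let $P\succeq Q$ be the delay laws of these two arms. Let $g(p)$ be the value of $\mathbb EW$ when $p$ of their $r_{i,a}+r_{i,b}$ copies have law $P$ and the rest have law $Q$. Take independent couplings $A\ge B$ and $A'\ge B'$ of $P$ and $Q$. With $y$ denoting the sum of the remaining terms,

$$g(p+1)-2g(p)+g(p-1)=\mathbb E\big[W(y+A+A')-W(y+A+B')-W(y+B+A')+W(y+B+B')\big].$$

This is nonnegative because $W$ is convex. Hence

$$g(r_{i,a}-1)+g(r_{i,b}+1)\le g(r_{i,a})+g(r_{i,b}).$$

The two sides are the contributions of the paired assignments after and before the move, which proves the claim. Additions and such moves lead from any $r_i$ to an even split of $N$. ∎

**Lemma 10.** *Consider any prior, any distribution over profiles that is independent of the arms, and Greedy with or without the restart. Suppose each agent has a replacement $r_i'$, a function of $r_i$, that crowds out rivals. Suppose it has at least $k$ copies of each arm and at most $N'$ in total, where $N'\ge N$. Then, with $(\varepsilon,C,\delta)$ as in Lemma 3,*

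$$\mathrm{BReg}\le\sum_i\mathbb E\big[u_i(r_i',r_{-i})-u_i(r)\big]+2\varepsilon T+4CnN'+n\delta T.$$

*Proof.* Condition on $\mathcal F_i$. Under $r$, let $U_i$ be the expected payoff of $i$, let $p_i$ be its expected number of pulls, and let $\pi_b$ be the expected number of pulls of rival arm $b$. Use primes for the same quantities under $(r_i',r_{-i})$. Then $\pi_b'\le\pi_b$, and so $p_i'\ge p_i$.

Let $\mu_i^*$ be the best mean of agent $i$. Apply (3.2) in each of the at most two episodes, first to the copies of $i$ and then to all copies:

$$U_i'\ge(\mu_i^*-\varepsilon)_+\,p_i'-2CN'-\delta T,\tag{D.1}$$

$$U_i'+\sum_b\mu_b\pi_b'\ge(\mu_i^*-\varepsilon)T-2CnN'-\delta T.\tag{D.2}$$

The positive part in (D.1) is allowed because $U_i'\ge0$.

Let $E_i\in\mathcal F_i$ be the event that $i$ is the lowest-numbered owner of a best arm. These events partition the probability space. On $E_i$, the conditional regret under $r$ is $R_i=\mu_i^*T-U_i-\sum_b\mu_b\pi_b$. So (D.2) and $\pi_b'\le\pi_b$ give

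$$U_i'-U_i\ge R_i-\varepsilon T-2CnN'-\delta T.$$

Outside $E_i$, use (D.1), $p_i'\ge p_i$ and $U_i\le\mu_i^*p_i$ to get

$$U_i'-U_i\ge-\varepsilon p_i-2CN'-\delta T.$$

Take expectations and sum over $i$. The lemma follows from $\sum_i\mathbb E[R_i;E_i]=\mathrm{BReg}$ and $\sum_i\mathbb Ep_i=T$. ∎

**Proof of Theorem 7.** Apply Lemma 10 to the even splits of Lemma 9, with $N'=N$ and $k=\lfloor N/L\rfloor$. These deviations are feasible, so their total gain is nonpositive in equilibrium. The first parameter choice has $\varepsilon\le L/N$ and gives $4nN+2LT/N$. The second, with $k=\lceil2\ln T/\Delta\rceil$, has $\delta\le1/T$ and gives $8nN+n$. ∎

## E Proof of Theorem 8

**Proof of (a).** Let $r_i'$ add $k$ copies of every arm to $r_i$. By Lemma 1 it crowds out rivals, but it may exceed the quota.

To obtain a feasible deviation, delete any excess uniformly at random from the old copies. Each is deleted with probability at most $l_ik/N\le1/k$. By Lemma 1, each surviving copy earns at least what it earned under $r_i'$. The equilibrium condition therefore gives

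$$(1-1/k)\,\mathbb Eu_i(r_i',r_{-i})\le\mathbb Eu_i(r).$$

Since $\sum_iu_i(r)\le T$, the total gain in Lemma 10 is at most $T/(k-1)$. Apply that lemma with $N'=L(k^2+k)\le\frac32Lk^2$. ∎

**Proof of (b).** Let $N_0$ be a sufficiently large absolute constant. Note that some episode has length at least $T/2$.

*Case 1: $N<N_0$.* Take one agent with Bernoulli arms of means $2/3$ and $1/3$. With probability at least $3^{-N}$, in the longer episode all copies of the better arm start with $0$ and a copy of the other starts with $1$. The regret is $\Omega(T)$.

*Case 2: $N>T^{2/3}/100$.* Take two agents, each with one deterministic arm, paying $1$ and $1/2$. The second agent's payoff equals the regret. The initial pulls come in uniformly random order. So by registering $N$ copies, this agent secures at least $\min(N,H/2)$ expected pulls in an episode of length $H$. Its equilibrium payoff is at least $\frac12\min(N,T/4)$.

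*Case 3: $N_0\le N\le T^{2/3}/100$.* Let $\epsilon=1/(30\sqrt N)$. Let $\nu_p$ give reward $3/4$ with probability $p$ and $1/4$ otherwise. Agent 1 owns arms $A$ and $B$, and agent 2 owns arm $D$. Independently:

- $A$ is the constant $1$ (*high*) or $\nu_{1/2}$ (*low*), with equal probability;
- $B$ is always $\nu_{1/2+\epsilon}$, with mean $\beta=(1+\epsilon)/2$;
- $D$ is the constant $1$ (*high*) or the constant $0$ (*low*), with equal probability.

Write $(a,b)$ for the strategy of agent 1.

**Claim.** *If $A$ is low and $a\ge N/2$, each copy of $B$ gets at most $\epsilon^{-2}+55\epsilon H$ expected pulls in an episode of length $H$.*

*Proof of the claim.* Let $x=(1-\epsilon)/2$. By Lemma 2(a), some copy $h$ of $A$ has $Z_h>x$, except with probability at most $e^{-\epsilon N/4}\le\epsilon$. A copy of $B$ is then pulled at most $\tau=\tau(x)$ times.

Let $P$ be the law of its tape, and let $Q$ be the law of a tape from $\nu_{1/2-2\epsilon}$. Lemma 2(b) gives $\mathbb E_Q\tau\le1/\epsilon$, so the event $F=\{\tau>\epsilon^{-2}\}$ has $Q(F)\le\epsilon$. For the tapes stopped at $\min(\tau,\lfloor\epsilon^{-2}\rfloor)$, the chain rule gives

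$$\mathrm{KL}(Q\|P)\le\epsilon^{-1}\,\mathrm{kl}(\tfrac12-2\epsilon,\tfrac12+\epsilon)\le40\epsilon.$$

Relative entropy dominates squared Hellinger distance, so $(\sqrt{P(F)}-\sqrt{Q(F)})^2\le40\epsilon$. Hence $P(F)\le54\epsilon$, which proves the claim.

We now find the equilibrium. By Lemma 1, the payoff of agent 2 is nondecreasing in its number of copies $z$, in every state and episode. When $A$ and $D$ are high and $H\ge2N$, it equals $(H-b)z/(a+z)$, which is strictly increasing. So agent 2 registers $N$ copies in every equilibrium.

We show that the unique best response of agent 1 is $(N-1,1)$. Let $(a,b)$ be any other strategy, and put $d=N-1-a$. Then $d\ge1$ and $b\le d+1$. In an episode with $H\ge2N$, the four equally likely states give the following, where $n_B$ counts the pulls of $B$.

| $A,\ D$ | Payoff of $(a,b)$ | Lower bound on the gain from switching to $(N-1,1)$ |
|---|---|---|
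| high, high | $\beta b+(H-b)\frac a{a+N}$ | $\frac{(H-1)d}{4N}-d$ |
| high, low | $H-N-(1-\beta)b$ | $0$ |
| low, high | $a/2+\beta b$ | $-d$ |
| low, low | $\frac{H-N}2+\frac\epsilon2\mathbb En_B$ | $-d\big(30\sqrt N+\frac H{16N}\big)$ |

The first row uses $\frac{N-1}{2N-1}-\frac a{a+N}=\frac{Nd}{(2N-1)(a+N)}\ge\frac d{4N}$. In the last row, if $a\ge N/2$, the claim and $b\le2d$ bound the loss by $d(\epsilon^{-1}+55\epsilon^2H)$. If $a<N/2$, then $d\ge N/4$ and the loss is at most $\epsilon H/2\le dH/(16N)$.

The four gains sum to at least $d\big(\frac H{8N}-32\sqrt N\big)$. When $H<2N$, this expression is negative and the actual gains sum to at least $-8N$. So both for $H=T$ and on average over uniform $H$, the sum is at least

$$d\Big(\frac T{16N}-32\sqrt N\Big)-\frac{16N^2}T.$$

This is positive because $T\ge1000N^{3/2}$. Thus $B$ has a single copy in every equilibrium.

With probability $1/4$, both $A$ and $D$ are low and $B$ is the best arm. By the claim, it receives at most $2\epsilon^{-2}+55\epsilon T\le T/2$ expected pulls, for large $N_0$ and $T$. Every other pull costs at least $\epsilon/2$. Hence

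$$\mathrm{BReg}\ge\frac{\epsilon T}{16}=\frac T{480\sqrt N}\ge\frac{T^{2/3}}{48}.\qquad∎$$
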